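# Robust Learning — Bounded and Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

An *image* of a class of recursive functions is its transform under a general recursive operator, and a class is *robustly learnable* if all its images are learnable. Case, Jain, Stephan and Wiehagen proved that such a class is consistently learnable if the learners for the images can be computed from the operators. We ask whether a bound on mind changes can take the place of this uniformity, and show that it can. If all images are learnable within one constructive ordinal bound, however large, then the class and all its images are consistently learnable. The result is sharp in three respects. It fails if the presentation of the ordinal may depend on the operator, already for order type $\omega+1$. It fails if images learnable by enumeration are exempt from the bound. And it fails if the bound is imposed only on the class itself, even when the bound is one mind change.

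## 1 Introduction

Many learnable classes of recursive functions owe their learnability to a code which a simple transformation can erase. Robust learning excludes such examples by demanding that every effective image of the class be learnable. Subclasses of recursively enumerable classes meet this demand [Gol67]. Contrary to a conjecture of Bārzdiņš, other classes do so too [Ful90, JSW01].

A learner is *consistent* if each of its hypotheses reproduces the data on which it is based. In general this is a real restriction [Bar74, BB75, Wie76]. Case, Jain, Stephan and Wiehagen [CJSW04, Theorem 23] discovered that it is no restriction for *uniformly* robustly learnable classes. Their proof obtains, from the recursion theorem, an operator that knows which learner will be used against it. Without uniformity this fixed point is not available.

The same paper shows that uniformity combines badly with finite mind change bounds: only classes with fewer than $2^{n+1}$ members are uniformly robustly learnable with $n$ mind changes. Without uniformity, on the other hand, the mind change hierarchy stands robustly [JSW01]. This suggests a question which does not seem to have been considered.

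*Does robust learning with a bound on mind changes imply consistent learning, with no uniformity assumed?*

In Section 3 we prove that it does, for ordinal bounds in the sense of Freivalds and Smith [FS93]. For every recursive well-order $W$,
$$\mathbf{RobustEx}_W\subseteq\mathbf{RobustCons}.$$
In Section 4 we show that this is not a special case of the uniform theorem. Sections 5 and 6 show that the hypothesis cannot be relaxed in the natural ways. The results are as follows.

| Assumption on $\mathcal C$ | Is $\mathcal C\in\mathbf{Cons}$ forced? |
|---|---|
| All images are in $\mathbf{Ex}_W$, for one $W$ | Yes (Theorem 10) |
| Each image is in $\mathbf{Ex}_n$ for some $n$ | Yes (Corollary 11) |
| Each image is in $\mathbf{Ex}_\omega$ or in $\mathbf{NUM}$ | No (Theorem 19) |
| Each image is in $\mathbf{Ex}_W$ for some $W$ of type $\omega+1$ | No (Theorem 20) |
| $\mathcal C\in\mathbf{Ex}_1$ and all images are in $\mathbf{Ex}$ | No (Theorem 22) |

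Each counterexample shows in particular that uniformity cannot simply be dropped, a point raised in [CJSW04]. The first also settles that paper's questions about robust conforming learning (Corollary 21).

The closest earlier work is [CJSW04]. From it we take the waiting operator of Lemma 7, the comparison of the data with the image of the zero function, and a form of the finite extension argument of its Proposition 72. We also use amalgamation of programs [FW79, CS83], Spector's splitting trees, and states ordered as in Friedberg's maximal set construction (see [Rog67]). Ordinal counters were related to confident learning in [AJS99, SSV04], and their dependence on notations was studied in [AFS99]. A different substitute for uniformity, one learner for many images at once, is known to allow only subclasses of recursively enumerable classes [OS02].

Surveys of the area can be found in [JS03, ZZ08].

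## 2 Notation and Preliminaries

We follow [Rog67] for recursion theory. $N$ is the set of natural numbers, $\mathcal R$ the class of recursive functions and $\mathcal R_{0,1}$ its $\{0,1\}$-valued part. We fix an acceptable numbering $\varphi$, with halting set $K$. The least program for $f$ is $\mathrm{MinProg}(f)$. FINSUP is the class of functions that are almost everywhere $0$.

We write $f[n]$ for the string $f(0)\cdots f(n-1)$ and regard strings as finite functions, so that $\subseteq$ means "is extended by". The list $\sigma_0,\sigma_1,\dots$ is a recursive one-one enumeration of all strings. Partial functions *conform*, written $\eta\sim\eta'$, if they agree wherever both are defined. An *antichain* is a set of pairwise non-conforming strings.

### 2.1 Function Identification

A *learner* is a partial recursive map from strings to programs. $\mathbf M_0,\mathbf M_1,\dots$ lists all learners.

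**Definition 1** [Gol67, Bar74, Wie78, CS83, OSW86]

(a) $\mathbf M$ **Ex**-*identifies* $f$ if $\mathbf M(f[n])$ converges to a program for $f$. It **Bc**-*identifies* $f$ if almost all $\mathbf M(f[n])$ are programs for $f$.

(b) $\mathbf M$ **Cons**-*identifies* $f$ if it **Ex**-identifies $f$ and, for all $n$, $\mathbf M(f[n])$ is defined and $f[n]\subseteq\varphi_{\mathbf M(f[n])}$. For **Conf**, replace $\subseteq$ by $\sim$. For $\mathcal R\mathbf{Conf}$, require in addition that $\mathbf M$ be total.

(c) $\mathbf M$ is *confident* if it is total and converges on every total function. **Confident**-identification is **Ex**-identification by a confident learner.

Each name also denotes the collection of classes that one learner identifies in that sense. **NUM** consists of the subclasses of recursively enumerable subclasses of $\mathcal R$. We use the known facts that $\mathbf{NUM}\subseteq\mathbf{Cons}\cap\mathcal R\mathbf{Conf}$ (see [CJSW04, Theorem 10]) and $\mathcal R_{0,1}\notin\mathbf{Bc}$ [CS83].

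The types **Ex**, **Cons** and $\mathcal R\mathbf{Conf}$ are closed under adding a finite set $Y\subseteq\mathcal R$. The new learner conjectures the first member of $Y$ that extends the input, and follows the old learner if there is none.

When mind changes are counted, a learner may also output "?". A *mind change* on $f$ is an $n$ with $?\ne\mathbf M(f[n])\ne\mathbf M(f[n+1])$.

**Definition 2** (cf. [FS93]) Let $W$ be a recursive well-order. Then $\mathcal C\in\mathbf{Ex}_W$ if $\mathcal C$ is **Ex**-identified by some $\mathbf M$ that has a partial recursive *counter* $c$ obeying the following rules on every $f\in\mathcal C$. Both $\mathbf M(f[n])$ and $c(f[n])\in W$ are defined for all $n$. The counter never increases, and it decreases at every mind change.

The orders $\{0,\dots,n\}$ and $\{0,1,\dots,\omega\}$, in their standard presentations, give $\mathbf{Ex}_n$ and $\mathbf{Ex}_\omega$. The bound given by a constructive ordinal notation $a$ is obtained by taking a recursive copy of the notations up to $a$.

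### 2.2 Operators

We use an effective list $\Theta_0,\Theta_1,\dots$ of total recursive monotone maps from strings to strings. For a partial function $\eta$, let $\Theta(\eta)$ be the union of the $\Theta(\sigma)$ over all strings $\sigma\subseteq\eta$. An operator is *general recursive* if it maps total functions to total functions. Every general recursive operator agrees on total functions with a member of the list [JSW01]. An *image* of $\mathcal C$ is a class $\Theta(\mathcal C)$ with $\Theta$ general recursive.

**Definition 3** [Ful90, JSW01] $\mathcal C\in\mathbf{RobustI}$ if all images of $\mathcal C$ are in $\mathbf I$. Moreover, $\mathcal C\in\mathbf{UniformRobustI}$ if there is a recursive $h$ such that $\mathbf M_{h(e)}$ $\mathbf I$-identifies $\Theta_e(\mathcal C)$ whenever $\Theta_e$ is general recursive.

For general recursive $\Theta$ and total $g\ne\Theta(0^\infty)$, let $\nu(g)$ be the least $n$ with $\Theta(0^n)\not\sim g[n]$. The strings $g[\nu(g)]$ form a recursive antichain $A_\Theta$. If $g=\Theta(f)$ and $0^i\subseteq f$, then $i<\nu(g)$.

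### 2.3 Some Useful Propositions

A *pool* is an algorithm which, with a total function $g$ as oracle, enumerates a set $P(g)$ of programs. The first proposition is the usual amalgamation technique.

**Proposition 4** *From a pool $P$ one can compute a total learner that makes at most $2\,\mathrm{card}(P(g))$ mind changes on each total $g$. It **Ex**-identifies $g$ whenever $P(g)$ is finite and contains a program for $g$.*

PROOF. On input $g[n]$, take the programs enumerated within $n$ steps using only $g[n]$. Discard those seen within $n$ steps to contradict $g[n]$. Output a program, depending only on the remaining set, which runs its members in parallel and returns the first value found. Each program enters and leaves the set at most once. If $P(g)$ is finite, the set converges to those members of $P(g)$ that conform with $g$. ■

**Proposition 5** *Let $Y\subseteq\mathcal R$ be finite, $A$ a recursive antichain and $P$ a pool. Suppose that $h:A\to N$ satisfies $\mathrm{card}(P(g))\le h(\sigma)$ for every total $g$ extending $\sigma\in A$. Let $\mathcal S$ consist of $Y$ and all $g$ that extend a member of $A$ and have a program in $P(g)$.*

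*Then $\mathcal S\in\mathbf{Ex}_W$ for some recursive well-order $W$ of type $\omega+1$. If $h$ is recursive, then $\mathcal S\in\mathbf{Ex}_\omega$.*

PROOF. Add programs for $Y$ to the pool. Fix $\ell$ such that the members of $Y$ have distinct prefixes of length $\ell$. While the input extends no member of $A$, output "?" if it is shorter than $\ell$. Otherwise output a fixed program for the member of $Y$ with the same first $\ell$ values, or $0$ if there is none. Once the input extends some $\sigma\in A$, follow Proposition 4.

This learner identifies $\mathcal S$. It makes no mind change before reaching $\sigma$, and at most $2(h(\sigma)+\mathrm{card}(Y))$ after $\sigma$. If $h$ is recursive, the counter drops from $\omega$ to this number at $\sigma$.

For general $h$ we use an ordering of the kind introduced by Ershov [Ers68]. Consider the pairs $(i,k)$ such that $k=0$, or $\sigma_i\in A$ and the learner makes at least $k$ mind changes after $\sigma_i$ on some extension of it. This set is r.e., and has finitely many pairs for each $i$. Order it by increasing $i$ and, for equal $i$, by decreasing $k$. The order type is $\omega$, and a one-one enumeration gives a recursive copy. Add a top element. The counter stays at the top until some $\sigma_i\in A$ is reached, and equals $(i,k)$ after $k$ further mind changes. ■

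## 3 Mind Changes and Consistency

This section proves the main result, Theorem 10. Our operator cannot know which learner will handle its image. It will therefore play against larger and larger finite sets of learners on different parts of the space. The mind change bound allows each such set to be merged into one learner.

**Proposition 6** *For every recursive well-order $W$ there is a recursive sequence $\mathbf L_0,\mathbf L_1,\dots$ of confident learners such that each class in $\mathbf{Ex}_W$ is **Ex**-identified by almost all $\mathbf L_i$.*

PROOF. List all pairs $(\mathbf M,c)$ of a partial learner and a partial counter. Given a pair and a total $g$, compute $\mathbf M(g[n])$ and $c(g[n])$ for $n=0,1,\dots$ in turn. Enumerate the programs output, but stop at the first violation of the counter rules. Since $W$ is well-founded, only finitely many programs are enumerated, whatever $g$ is. Let $P_i(g)$ be the union of these sets over the first $i+1$ pairs, and apply Proposition 4 to $P_i$. ■

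The next lemma is the construction of [CJSW04, Theorem 23] without its self-reference.

**Lemma 7** *From a total learner $\mathbf L$ and a number $n$ one can compute a general recursive operator $\Omega$ and a learner $\mathbf M$ such that, for every total $f$:*

(a) $0^n\subseteq\Omega(f)$;

(b) *if $\mathbf L$ **Ex**-identifies $\Omega(f)$, then $\mathbf M$ **Cons**-identifies $f$.*

PROOF. Let $w_0=0^n$. Given $w_x$, let $u_x$ be $w_x$ followed by the value $f(x)+1$. Search for the least $t$ such that the program $\mathbf L(u_x0^t)$ computes $u_x$ within $t$ steps, and put $w_{x+1}=u_x0^t$. If the search fails, put $\Omega(f)=u_x0^\infty$. If all searches succeed, put $\Omega(f)=\bigcup_x w_x$. The operator is general recursive, since the zeros can be output during the search.

Let $\mathrm{dec}(p)$ be a program that runs through $\varphi_p(0),\varphi_p(1),\dots$, deletes the zeros, and subtracts $1$ from the other values. Put $\mathbf M(f[x])=\mathrm{dec}(\mathbf L(w_x))$. This depends only on $f[x]$.

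Suppose that $\mathbf L$ identifies $\Omega(f)$. Then no search fails, since otherwise its final, correct program would end that search for large $t$. As $\mathbf L(w_{x+1})$ computes $u_x$, the program $\mathbf M(f[x+1])$ computes $f[x+1]$. Finally, $\mathbf M$ converges on $f$ because $\mathbf L$ converges on $\Omega(f)$. The limit is correct by consistency. ■

**Theorem 8** *Let $\mathcal C\in\mathbf{Confident}$. Suppose that $\mathbf L_0,\mathbf L_1,\dots$ is a recursive sequence of total learners, and that each image of $\mathcal C$ is **Ex**-identified by almost all $\mathbf L_i$. Then $\mathcal C\in\mathbf{Cons}$.*

PROOF. Write $\mathcal C[\sigma]$ for the set of members of $\mathcal C$ extending $\sigma$, and put $\mathcal C[A]=\bigcup_{\sigma\in A}\mathcal C[\sigma]$.

**Claim 9** *Every recursive antichain $A$ has a finite subset $A_0$ such that $\mathcal C[A-A_0]\in\mathbf{Cons}$.*

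PROOF. Let $\Omega^i$ and $\mathbf M^i$ be given by Lemma 7 for $\mathbf L_i$ and $|\sigma_i|$. Define
$$\Theta(f)=\begin{cases}\Omega^i(f),&\text{if }\sigma_i\in A\text{ and }\sigma_i\subseteq f;\\ 0^\infty,&\text{if }f\text{ has no prefix in }A.\end{cases}$$
By Lemma 7(a), $\Theta$ is general recursive: it outputs one zero for each prefix examined before a member of $A$ is found.

Choose $j$ such that all $\mathbf L_i$ with $i\ge j$ identify $\Theta(\mathcal C)$, and put $A_0=A\cap\{\sigma_i\mid i<j\}$. On an input $\tau$ with no prefix in $A$, output a program for $\tau0^\infty$. On an input extending $\sigma_i\in A$, follow $\mathbf M^i$. By Lemma 7(b), this learner **Cons**-identifies $\mathcal C[A-A_0]$. □

Call $\sigma$ *bad* if $\mathcal C[\sigma]\notin\mathbf{Cons}$, and suppose that the empty string is bad.

Every bad $\sigma$ has a bad extension $\sigma a$ with $a\in N$. To see this, apply Claim 9 to $A=\{\sigma a\mid a\in N\}$. If no member of $A_0$ were bad, we would have finitely many consistent learners covering $\mathcal C[\sigma]$, and the value at $|\sigma|$ would tell which one to use. Answering shorter inputs $\tau$ with $\tau0^\infty$ would then give $\mathcal C[\sigma]\in\mathbf{Cons}$. Hence there is a total function $F$, not necessarily recursive, all of whose prefixes are bad.

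Let $\mathbf M$ be a confident learner for $\mathcal C$. Choose $n$ and $p$ with $\mathbf M(F[m])=p$ for all $m\ge n$. Let $A$ consist of the minimal extensions $\tau$ of $F[n]$ with $\mathbf M(\tau)\ne p$. This is a recursive antichain containing no prefix of $F$. Take $A_0$ from Claim 9, and let $m\ge n$ exceed the lengths of its members.

No $f\in\mathcal C[F[m]]$ extends a member of $A_0$, since that member would be a prefix of $F$. If such an $f$ extends no member of $A$ at all, then $\mathbf M$ converges on it to $p$, so $f=\varphi_p$. Thus $\mathcal C[F[m]]$ is contained in $\mathcal C[A-A_0]$ together with at most one further recursive function. It is therefore in **Cons**, although $F[m]$ is bad. This is a contradiction. ■

**Theorem 10** *For every recursive well-order $W$, $\mathbf{RobustEx}_W\subseteq\mathbf{RobustCons}$.*

PROOF. By Proposition 6, every class in $\mathbf{RobustEx}_W$ satisfies both hypotheses of Theorem 8, and so is in **Cons**. General recursive operators are closed under composition, so the images of such a class are again in $\mathbf{RobustEx}_W$. ■

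**Corollary 11** *If each image of $\mathcal C$ is in $\mathbf{Ex}_n$ for some $n$, which may depend on the image, then $\mathcal C\in\mathbf{RobustCons}$.*

PROOF. For every $n$, $\mathbf{Ex}_n\subseteq\mathbf{Ex}_\omega$. ■

## 4 Bounded Mind Changes versus Uniformity

Theorem 10 would follow from [CJSW04] if a mind change bound made robust learning uniform. We now show that it does not, even if the uniformly obtained learners need only converge semantically.

**Theorem 12** $\mathbf{RobustEx}_\omega\not\subseteq\mathbf{UniformRobustBc}$.

PROOF. A *frame* $T$ recursively assigns to each binary string $\rho$ two binary strings $T(\rho)$ and $T^*(\rho)$, such that $T(\rho0)$, $T(\rho1)$ and $T^*(\rho)$ are pairwise non-conforming extensions of $T(\rho)$. Put
$$\mathcal S_T=\{f\in\mathcal R_{0,1}\mid(\exists\rho)[T^*(\rho)\subseteq f\ \wedge\ \mathrm{MinProg}(f)\le|\rho|]\}.$$

**Claim 13** *Some image of $\mathcal S_T$ contains $\mathcal R_{0,1}$.*

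PROOF. The operator starts with $\rho$ empty. If $f$ extends $T(\rho c)$ for some $c\le1$, it outputs $c$ and continues with $\rho c$. If $f$ extends $T^*(\rho)$, it copies the part of $f$ after $T^*(\rho)$. Otherwise it outputs zeros from then on.

For $u\in\mathcal R_{0,1}$, the recursion theorem gives $e$ with $\varphi_e=T^*(u[e])\,u(e)\,u(e+1)\cdots$. This function is in $\mathcal S_T$, and its image is $u$. □

**Claim 14** *For every frame $T$ and general recursive $\Theta$ there is a frame $U$ such that $\mathcal S_U\subseteq\mathcal S_T$ and $\Theta(\mathcal S_U)\cup Y\in\mathbf{Ex}_\omega$ for all finite $Y\subseteq\mathcal R$.*

PROOF. *Case 1:* For some $\delta$, the strings $\Theta(T(\delta\rho))$ conform pairwise.

Then they are prefixes of the recursive function $y=\Theta(\bigcup_nT(\delta0^n))$. Put $U(\rho)=T(\delta\rho)$ and $U^*(\rho)=T^*(\delta\rho)$. Let $A$ consist of the minimal strings $\gamma\not\subseteq y$.

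Given $\gamma\in A$, search for $n$ such that $|\Theta(U(\rho))|\ge|\gamma|$ for all $\rho$ of length $n$. The search succeeds by König's Lemma. If $\rho$ witnesses $f\in\mathcal S_U$ and $\gamma\subseteq\Theta(f)$, then $|\rho|<n$. Apply Proposition 5 to $Y\cup\{y\}$, $A$ and the pool of programs for $\Theta(\varphi_e)$ with $e<n$.

*Case 2:* Not Case 1.

Every binary string now has two, and hence three, extensions whose values under $\Theta\circ T$ are pairwise non-conforming. Let $S$ map the empty string to itself, and let $S(\rho0),S(\rho1),S^*(\rho)$ be the first such triple found above $S(\rho)$. Put $U(\rho)=T(S(\rho))$ and $U^*(\rho)=T^*(S^*(\rho))$. Then $U$ is a frame, and $\mathcal S_U\subseteq\mathcal S_T$ because $|S^*(\rho)|\ge|\rho|$.

The strings $\Theta(U^*(\rho))$ are pairwise non-conforming and have length at least $|\rho|$. So they form a recursive antichain, from each member of which $\rho$ can be computed. Apply Proposition 5 with the pool of programs for $\Theta(\varphi_e)$ with $e\le|\rho|$. □

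Start with any frame $T_0$. If $\Theta_k$ is general recursive, obtain $T_{k+1}$ from $T_k$ and $\Theta_k$ by Claim 14. Otherwise let $T_{k+1}=T_k$.

For each total $\varphi_k$, let $\Theta_e$ be the operator of Claim 13 for $T_k$. Since $\mathcal R_{0,1}\notin\mathbf{Bc}$, we can choose $f_k\in\mathcal S_{T_k}$ such that $\mathbf M_{\varphi_k(e)}$ does not **Bc**-identify $\Theta_e(f_k)$. The class of these $f_k$ is not in **UniformRobustBc**. For each $j$, almost all its members lie in $\mathcal S_{T_{j+1}}$, so it is in $\mathbf{RobustEx}_\omega$. ■

By Theorem 10, this strengthens the result $\mathbf{RobustCons}\not\subseteq\mathbf{UniformRobustBc}$ of [CJSW04, Theorem 75].

## 5 Conforming and Confident Learning

Here we show that the images must obey a common bound. We first describe the diagonalization step, which is used again in Section 6.

**Definition 15** A *plain test* of $\mathbf M$ at $\gamma$ waits until $\mathbf M(\gamma)$ and $\mathbf M(\gamma0)$ are defined. A *strict test* also waits until $\varphi_{\mathbf M(\gamma0)}(|\gamma|)$ is seen to be $0$. If the test ends, its *result* is $0$ if $\mathbf M(\gamma0)\ne\mathbf M(\gamma)$, and $1$ otherwise.

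**Lemma 16** (a) *If a strict test never ends, $\mathbf M$ **Cons**-identifies no extension of $\gamma0$. If a plain test never ends, it **Conf**-identifies none.*

(b) *Suppose that, for infinitely many $\gamma$, the test of $\mathbf M$ at $\gamma$ has a result $c$ with $\gamma c\subseteq f$. Suppose also that these tests are strict, or that $\varphi_{\mathbf M(\gamma0)}\sim\gamma0$ for these $\gamma$. Then $\mathbf M$ does not **Ex**-identify $f$.*

PROOF. Part (a) is immediate. In (b), result $0$ gives a mind change on $f$. Result $1$ shows that the program $\mathbf M(\gamma)=\mathbf M(\gamma0)$ does not compute the value $f(|\gamma|)=1$. ■

**Definition 17** Fix one kind of test. A *node* is a pair $v=(\rho,J)$ of a binary string and a finite set of numbers. Its *run* starts with $\tau_0=\rho$ and serves the members of $J$ cyclically.

At stage $s>0$ it performs one more step of the test of $\mathbf M_m$ at $\tau_{s-1}$, where $m$ is the member being served. If the test ends with result $c$, it puts $\tau_s=\tau_{s-1}c\,0^s$ and turns to the next member. Otherwise $\tau_s=\tau_{s-1}$. If $J=\emptyset$, every stage acts as if a test had ended with result $0$.

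Let $m_s$ be the member being served after stage $s$, and let $d_v=\bigcup_s\tau_s$. The run *stalls at* $(\tau,m)$ if it begins a test of $\mathbf M_m$ at $\tau$ that never ends. If the run does not stall, then $d_v\in\mathcal R_{0,1}$.

Given a general recursive $\Theta$, a total function $g$ *leaves $v$ at stage $s$* if $\Theta(\tau_sc\,0^s)\not\sim g[s]$ for both $c=0$ and $c=1$.

**Lemma 18** (a) *Suppose that $g$ never leaves $v$. If the run does not stall, then $g=\Theta(d_v)$. If it stalls at $(\tau,m)$, then $g=\Theta(\tau c\,0^\infty)$ for some $c\le1$.*

(b) *If $f\supseteq d_v$ is total and $\Theta(f)$ leaves $v$ at stage $s$, then the run stalls at $(\tau_s,m_s)$.*

PROOF. (a) We have $\Theta(\tau_s)\sim g[s]$ for all $s$, which gives the first assertion. In the stalled case, one value of $c$ satisfies $\Theta(\tau c\,0^s)\sim g[s]$ for infinitely many $s$.

(b) Otherwise the next change, at some stage $t>s$, gives $\tau_sc\,0^t\subseteq f$. Then $\Theta(\tau_sc\,0^s)\subseteq\Theta(f)$, a contradiction. ■

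A class whose images are all in **NUM** is consistently learnable, and so is a class whose images are all in $\mathbf{Ex}_\omega$. The two hypotheses cannot be mixed.

**Theorem 19** *There is a class $\mathcal C\subseteq\mathcal R_{0,1}$, not in **Cons**, each of whose images is in **NUM** or in $\mathbf{Ex}_\omega\cap\mathcal R\mathbf{Conf}$.*

PROOF. Use strict tests. The *chain* of $i$ begins with the node $(0^i1,\{0,\dots,i\})$. A node $(\rho,J)$ whose run stalls at $(\tau,m)$ is followed by $(\tau0,J-\{m\})$. After at most $i+2$ nodes, the chain ends in a node $v$ whose run does not stall. Put $f_i=d_v$.

Then $f_i$ extends $d_w$ for every node $w$ of the chain. Each $m\le i$ is either removed at a stalled test or served infinitely often in the last run. By Lemma 16, $\mathbf M_m$ does not **Cons**-identify $f_i$.

Fix a general recursive $\Theta$, and let $\mathcal G=\{\Theta(f_i)\mid i\in N\}-\Theta(\mathrm{FINSUP})$. For total $g\ne\Theta(0^\infty)$ and each $i<\nu(g)$, place a marker on $(0^i1,\{0,\dots,i\})$. If $g$ leaves the marked node $(\rho,J)$, let $s$ be the least stage at which it does. Move the marker to $(\tau_s0,J-\{m_s\})$, or remove it if $J=\emptyset$. Marker $i$ visits at most $i+2$ nodes.

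Suppose that $g=\Theta(f_i)\in\mathcal G$. Then $i<\nu(g)$, and two facts hold.

1. By Lemma 18(b), marker $i$ stays on the chain of $i$ and is never removed. Hence its node $v$ always satisfies $\Theta(d_v)\subseteq g$.
2. By Lemma 18(a), and since $g\notin\Theta(\mathrm{FINSUP})$, every node $v$ on which a marker rests forever satisfies $\Theta(d_v)=g$.

On input $g[n]$, a learner carries out the marker moves that can be made using stages $s\le n$. It outputs a program, depending only on the set of marked nodes $v$, for the intersection of the graphs of the $\Theta(d_v)$. If $\nu(g)$ is not yet known or no marker remains, it outputs a fixed program for the empty function.

This learner is total. For $g\in\mathcal G$, all its hypotheses are contained in $g$ by fact 1, and it converges correctly by fact 2. So $\mathcal G\in\mathcal R\mathbf{Conf}$. Also, the programs for $\Theta(d_v)$ over all visited nodes $v$ form a pool whose size is recursively bounded in $\nu(g)$. By Proposition 5, applied to $A_\Theta$, we have $\mathcal G\cup Y\in\mathbf{Ex}_\omega$ for all finite $Y\subseteq\mathcal R$.

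There are countably many sets $\{i\mid\Theta(f_i)\in\Theta(\mathrm{FINSUP})\}$ with $\Theta$ general recursive. Choose an infinite set $B$ that is almost contained in each of them or in its complement. Let $\mathcal C=\{f_i\mid i\in B\}$. As $B$ is infinite, $\mathcal C\notin\mathbf{Cons}$. Apart from finitely many functions, each image $\Theta(\mathcal C)$ lies in the recursively enumerable class $\Theta(\mathrm{FINSUP})$ or in $\mathcal G$. ■

The next result shows that Theorem 10 depends on fixing the presentation of the counter. A bound on its order type is not enough. By Corollary 11, no type smaller than $\omega+1$ with a greatest element could serve here.

**Theorem 20** *There is a class $\mathcal C\subseteq\mathcal R_{0,1}$, not in **Conf**, each of whose images is in $\mathbf{Ex}_W$ for some recursive well-order $W$ of type $\omega+1$.*

PROOF. Let $V_0,\dots,V_i$ be r.e. sets of binary strings, each closed under binary extension. To *saturate* a string, start with it as the current string. Whenever an extension of the current string is found in a set $V_j$ not yet *met*, make that extension current and declare $V_j$ met.

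The at most $i+2$ strings that become current are the *versions*. They can be enumerated effectively. The last version and the list of sets met can be computed with oracle $K$. A binary function extending the last version has a prefix in $V_j$ if and only if $V_j$ is met.

Use plain tests, and modify the chain of $i$ as follows.

- Its first node is $(\rho,\{0,\dots,i\})$, where $\rho$ is the last version obtained by saturating $0^i1$. Here $V_m$, for $m\le i$, consists of the binary strings having a prefix $\gamma$ such that $\mathbf M_m(\gamma)$ is defined and $\varphi_{\mathbf M_m(\gamma)}\not\sim\gamma$.
- A node $(\rho,J)$ stalling at $(\tau,m)$ is followed by $(\rho',J-\{m\})$, where $\rho'$ is the last version obtained by saturating $\tau0$. Here the sets are, for $j\le i$,
$$V_j^\tau=\{\sigma\text{ binary}\mid\Theta_j(\sigma)\not\sim\Theta_j(\tau c\,0^\infty)\text{ for both }c\le1\}.$$

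Again let $f_i=d_v$ for the last node $v$. For $m\le i$, $\mathbf M_m$ does not **Conf**-identify $f_i$. This is clear if $V_m$ is met. If it is not, then $\varphi_{\mathbf M_m(\gamma0)}\sim\gamma0$ in every completed test of $\mathbf M_m$ along the chain, and Lemma 16 applies.

Let $U_j$ be the set of $i\ge j$ whose chain has a node stalling at some $(\tau,m)$ with $V_j^\tau$ not met. The oracle $K$ decides whether a test ends, so it can follow the chain. Thus $U_j$ is the domain of a partial $K$-recursive function that produces such a $\tau$.

Define infinite $K$-recursive sets $N=B_0\supseteq B_1\supseteq\cdots$ as follows. If $B_j\cap U_j$ is infinite, let $B_{j+1}$ be an infinite $K$-recursive subset of it. Otherwise let $B_{j+1}=\{i\in B_j-U_j\mid i\ge j\}$. Choose $i_0<i_1<\cdots$ with $i_j\in B_j$, and let $\mathcal C=\{f_{i_j}\mid j\in N\}$. Then $\mathcal C\notin\mathbf{Conf}$.

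Let $\Theta=\Theta_j$ be general recursive. We apply Proposition 5 to $A_\Theta$, with $Y$ consisting of $\Theta(0^\infty)$ and $\Theta(f_{i_0}),\dots,\Theta(f_{i_j})$. We need a pool, bounded in size by a function of $\nu(g)$, which contains a program for $g$ whenever $g=\Theta(f_i)\ne\Theta(0^\infty)$ and $i\in B_{j+1}$.

*Case 1:* $B_{j+1}\subseteq U_j$.

There is a total $K$-recursive function $t$ such that, for each $i\in B_{j+1}$, $\Theta(f_i)=\Theta(t(i)\,c\,0^\infty)$ for some $c\le1$. Let $t_s$ be a recursive approximation to $t$. Enumerate one program for $\Theta(\tau c\,0^\infty)$ for each $c\le1$ and each string $\tau$ in $\{t_s(i)\mid i<\nu(g),\ s\in N\}$. This pool is finite and depends only on $\nu(g)$.

*Case 2:* Not Case 1.

For each $i<\nu(g)$, visit $(\rho,\{0,\dots,i\})$ for every version $\rho$ obtained from $0^i1$. Suppose that $g$ leaves a visited node $(\rho,J)$ with $J\ne\emptyset$, first at stage $s$. Then visit $(\rho',J-\{m_s\})$ for every version $\rho'$ obtained from $\tau_s0$ and the sets $V_0^{\tau_s},\dots,V_i^{\tau_s}$. At most $(i+2)^{i+3}$ nodes are visited for $i$. Enumerate a program for $\Theta(d_v)$ for every visited $v$.

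Let $g=\Theta(f_i)\ne\Theta(0^\infty)$ with $i\in B_{j+1}$. At each stalled node of the chain of $i$, the set $V_j^\tau$ is met. By Lemma 18(a), $g$ leaves that node. By Lemma 18(b), its true successor is then visited. So the last node of the chain is visited, and the pool contains a program for $g$. ■

**Corollary 21** (a) $\mathbf{Robust}\mathcal R\mathbf{Conf}\not\subseteq\mathbf{Cons}$.

(b) $\mathbf{RobustConfident}\not\subseteq\mathbf{Conf}$.

(c) $\mathbf{RobustCons}\subsetneq\mathbf{RobustConf}\subsetneq\mathbf{RobustEx}$.

(d) $\bigcup_W\mathbf{RobustEx}_W\subsetneq\mathbf{RobustConfident}$.

PROOF. Part (a) follows from Theorem 19, and (b) from Theorem 20 and Proposition 6. Together they give (c). Part (d) follows from Proposition 6, Theorem 10 and (b). ■

Part (d) contrasts with the equality $\bigcup_W\mathbf{Ex}_W=\mathbf{Confident}$, which holds without robustness (see [AJS99, SSV04]).

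## 6 Robust Classes with One Mind Change

It remains to see whether the bound must be imposed on the images at all. Every class in $\mathbf{Ex}_0$ is consistently learnable, since "?" on input $\tau$ can be replaced by a program for $\tau0^\infty$. So the following result is best possible.

**Theorem 22** $\mathbf{Ex}_1\cap\mathbf{RobustEx}\not\subseteq\mathbf{Cons}$.

PROOF. Replacing every value $a$ of a function by the block $1^a0$ does not affect **Ex**-learnability. So it suffices to handle $\{0,1\}$-valued operators. Let $\Psi_j$ be $\Theta_j$ with all positive output values replaced by $1$.

A *task* consists of a number $k$ and a learner $\mathbf M_\alpha$ for each $\alpha\in\{0,1\}^k$. Effectively assign a task to every $i\in N$, so that each task is assigned infinitely often. For each $i$ we construct a function $f_i$ and an *outcome* $\alpha$. The function will defeat $\mathbf M_\alpha$, and the first $j+1$ bits of $\alpha$ will suffice as advice for learning $\Psi_j(f_i)$.

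Call the $\alpha\in\{0,1\}^k$ *states*, and order them lexicographically. If $\alpha(j)=0$, put $\alpha^j=\alpha[j]\,1\,0^{k-j-1}$, so that $\alpha^j>\alpha$. By downward induction define
$$E(\alpha)=\prod_{j:\ \alpha(j)=0}u(\alpha^j),\qquad u(\alpha)=2^{E(\alpha)+2}.$$

The construction for $i$ proceeds in *rounds*. Each round has a *base* $\tau$, the first being $0^i1$. The *candidates* of the round are the functions $X_p=\tau0^p10^\infty$ with $p<u(0^k)$. A round starts with state $\alpha=0^k$, with the set $H$ of all candidates, and with empty sets $Z_0,\dots,Z_{k-1}$. At any time we write
$$\Lambda_j=H\cup\bigcup_{l>j}Z_l.$$
A *long* prefix of a candidate is one that includes its last $1$, is at least as long as the current stage number, and supports all operator computations observed on that candidate so far.

**Round with base $\tau$**

1. Start a *probe*. Choose $X_p,X_q,X_r\in H$ with $p<q<r$, and remove $X_r$ from $H$. The probe's *reserve function* $z$ is a long prefix of $X_r$ followed by $2\,0^\infty$.
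2. Run the strict test of $\mathbf M_\alpha$ at $\tau0^p$. In parallel, search for $j<k$ and $x$ such that $\alpha(j)=0$, and $\Psi_j(X)(x)$ is defined for all $X\in\Lambda_j$ and takes both values.
3. If the test ends first, end the round. The next base is a long prefix of $X_q$ if the result is $0$, and of $X_p$ if it is $1$.
4. If the search succeeds first, abandon the test. Let $c$ be a value taken by $\Psi_j(X)(x)$ on at least half of $H$. Put into $Z_j$ one member of $\Lambda_j$ with the other value. Keep in $H$ only the members with value $c$, and empty every $Z_l$ with $l>j$. If now $\mathrm{card}(Z_j)=u(\alpha^j)$, set $H=Z_j$, $Z_j=\emptyset$ and $\alpha=\alpha^j$. Go to step 1.

**End**

Each stage performs one computation step of step 2, followed by any bookkeeping that this triggers. Values "at stage $s$" are those at the end of the stage.

**Claim 23** *The following hold within each round.*

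(a) *The state never decreases, and $\Lambda_j$ can only shrink while $\alpha[j+1]$ is unchanged.*

(b) *Step 1 can always be executed, and there are finitely many probes.*

(c) *During a probe with $\alpha(j)=1$, we have $\Psi_j(z)\not\sim\Psi_j(X)$ for all $X\in\Lambda_j$.*

PROOF. (a) The first assertion is clear. Step 4 for an index $l>j$ only moves candidates within $\Lambda_j$ or discards them. Step 4 for $l\le j$ either shrinks $\Lambda_j$ or changes $\alpha[j+1]$.

(b) While the state is $\alpha$, consider the vector of the numbers $\mathrm{card}(Z_j)$ with $\alpha(j)=0$. Each execution of step 4 increases it lexicographically, and its entries stay below the $u(\alpha^j)$ until the state changes. So there are at most $E(\alpha)$ probes in state $\alpha$. On entering this state, $H$ has $u(\alpha)$ members. From one probe to the next, $\mathrm{card}(H)+1$ is at worst halved. Hence three members are always available.

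(c) A candidate put into $Z_j$ has been observed to differ, under $\Psi_j$, from every candidate then remaining in $\Lambda_j$. By (a), until $Z_j$ is emptied, its later members come from those remaining candidates. So when $\alpha(j)$ becomes $1$, the members of the new $\Lambda_j=H$ have been observed to have pairwise non-conforming images. While $\alpha[j+1]$ is unchanged, $X_r$ and the members of $\Lambda_j$ are distinct members of that set. Finally, $z$ extends a long prefix of $X_r$. □

Let $d_i$ be the union of the bases. If every round ends, put $f_i=d_i$, and let the outcome of $i$ be the greatest state that occurs in infinitely many rounds. Otherwise some probe lasts forever, and we say that $i$ *stalls*. Then $f_i$ is the reserve function of that probe, and the outcome is its state.

If the outcome is $\alpha$, then $\mathbf M_\alpha$ does not **Cons**-identify $f_i$. When every round ends, infinitely many rounds end in state $\alpha$, and Lemma 16(b) applies. When $i$ stalls, $f_i$ extends $\tau0^p0$, and Lemma 16(a) applies.

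Moreover, $\{f_i\mid i\in N\}\in\mathbf{Ex}_1$. On seeing $0^i1$, conjecture $d_i$. If the value $2$ appears, conjecture that only zeros follow it.

For the next two claims, fix a general recursive $\Psi=\Psi_j$ and a string $\beta\in\{0,1\}^{j+1}$.

**Claim 24** *There are pools $P_i$, uniform in $i$, with the following property. If the outcome of $i$ extends $\beta$ and $g=\Psi(f_i)$, then $P_i(g)$ is finite and contains a program for $g$.*

PROOF. We may assume that the task of $i$ has $k>j$. If the state at stage $s$ extends $\beta$, the *live strings* of that stage are the $X[s]$ with $X\in\Lambda_j$. Otherwise the only live string is the current base. Call $t$ a *restart* if $t=0$ or the state at stage $t-1$ satisfies $\alpha[j+1]>\beta$.

The program $e_t$, on input $x$, searches for a stage $s\ge t$ at which the images of all live strings are defined and equal at $x$. It outputs that common value. The pool $P_i(g)$ contains $e_t$ for each restart $t$. In addition, whenever no live string has an image conforming with $g$, the pool receives a program for $\Psi(z)$. Here $z$ is the current reserve function, and the program depends only on $z$.

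Suppose that the outcome extends $\beta$ and $g=\Psi(f_i)$. Then there is a last restart $t$. Let $X=d_i$ if $i$ does not stall, and let $X$ be any member of the final $\Lambda_j$ if it does.

We check that $X$ extends a live string of every stage $s\ge t$. This is clear if the live string is the base. Otherwise the state extends $\beta$ for the rest of that round, so $\Lambda_j$ only shrinks. If the round ends, the next base extends a live string of stage $s$. If it does not end, $X$ itself is in $\Lambda_j$ at stage $s$. It follows that $\varphi_{e_t}\subseteq\Psi(X)$.

*Case 1:* $i$ does not stall. The live strings share longer and longer prefixes with $d_i$, so $e_t$ computes $g$. Every stage $s\ge t$ has a live string whose image conforms with $g$. Hence the pool is finite.

*Case 2:* $i$ stalls. There are finitely many probes, so the pool is finite. If $g\ne\Psi(X)$ for all $X$ in the final $\Lambda_j$, the pool eventually receives a program for $\Psi(z)=g$. Otherwise $\beta(j)=0$, by Claim 23(c). The search in step 2 never succeeds in the last probe, so all members of the final $\Lambda_j$ have the same image, namely $g$. Then $e_t$ computes $g$. □

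The learner is not told $i$, so we now space out the values of $i$ that we use. List all tasks effectively so that the $n$-th has $k\le n$. With oracle $K$, choose $i_0<i_1<\cdots$ such that $i_n$ has the $n$-th task and, for all $e\le n$,
$$\Psi_e(d_{i_n})\not\sim\Psi_e(0^\infty)\ \Longrightarrow\ \Psi_e(d_{i_n})\not\sim\Psi_e(0^{i_{n+1}}).\tag{$*$}$$
This is possible because the premise is an r.e. condition. The sequence does not depend on $j$ or $\beta$. For any binary string $\delta$, let $\mathcal S_\delta$ consist of those $f_{i_n}$ for which the outcome of $i_n$ extends $\delta$.

**Claim 25** $\Psi(\mathcal S_\beta)\in\mathbf{Ex}$.

PROOF. The single function $\Psi(0^\infty)$ can be added afterwards. So let $g=\Psi(f_{i_n})\ne\Psi(0^\infty)$ with $f_{i_n}\in\mathcal S_\beta$. Then $n>j$. Let $m$ be the least number above $j$ with $\Psi(0^{i_{m+1}})\not\sim g$. Since $0^{i_n}\subseteq f_{i_n}$, we have $n\le m$.

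Let $j<l<m$. Then $\Psi(0^{i_{l+1}})\sim g$, so $(*)$ rules out $\Psi(d_{i_l})=g$. Thus either $i_l$ stalls, or the images of almost all its bases contradict $g$. In both cases only finitely many of its probes have a base $\tau$ with $\Psi(\tau)\sim g$. Let $Y$ be the finite set of images of the reserve functions of these probes, over all $l$ with $j<l<m$. If $n<m$, then $i_n$ stalls and $g\in Y$.

The sequence $(i_n)$ is $K$-recursive. So $m$, $i_m$ and a list of programs for $Y$ can be computed from $g$ in the limit, and every program listed along the way is total. The learner outputs the first listed program that agrees with the data. If there is none, it follows the learner of Proposition 4 for $P_{i_m}$, using its current guess for $i_m$. If $g\in Y$, the first rule succeeds. Otherwise $n=m$, and the second rule succeeds by Claim 24. □

For each $k$, some $\alpha\in\{0,1\}^k$ has $\mathcal S_\alpha\notin\mathbf{Cons}$. Otherwise, consistent learners $\mathbf M_\alpha$ for these classes would form the task of some $i_n$. If $\alpha$ is its outcome, then $f_{i_n}\in\mathcal S_\alpha$ defeats $\mathbf M_\alpha$, a contradiction.

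By König's Lemma there is an infinite binary sequence $b$ with $\mathcal S_{b[m]}\notin\mathbf{Cons}$ for all $m$. Choose $h_m\in\mathcal S_{b[m]}$ that is not **Cons**-identified by $\mathbf M_m$, and put $\mathcal C=\{h_m\mid m\in N\}$. Then $\mathcal C\in\mathbf{Ex}_1-\mathbf{Cons}$. For each $j$, almost all members of $\mathcal C$ are in $\mathcal S_{b[j+1]}$. So $\mathcal C\in\mathbf{RobustEx}$ by Claim 25. ■

## 7 Conclusion

A common mind change bound on the images of a class forces consistency, just as uniformity does, and it does so for classes that are not uniformly robustly learnable. The size of the bound plays no role. The bound must, however, apply to all images in one presentation.

Two questions remain. Does Theorem 8 hold without the assumption that $\mathcal C$ is confidently learnable? And can $\omega$ in Theorem 12 be replaced by a finite bound?
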